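# EFFICIENCY OF RANDOMIZED LOCAL SEARCH ON ELEMENTARY LANDSCAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of multistart local search is governed by the sizes of the attraction basins, which are usually postulated or fitted to data. This paper bounds them from the structure of the problem. We consider elementary landscapes, that is, eigenfunctions of the Laplacian of a regular neighborhood graph. They are searched by random first improvement, or by the proportional ascent, which picks an improving move with probability proportional to its gain. For every local optimum we prove lower bounds on the size of its basin. They are exponential in an explicit function of its height, of the correlation length, and of a bound on the local fluctuations of the fitness. For large height and correlation length the exponent is asymptotically optimal, and the bound fails for steepest ascent. The proofs also give an unbiased estimator of the number of local optima. On Gaussian $p$-spin landscapes with $p$ fixed and large, with high probability, the global optimum requires exponentially fewer restarts than there are local optima.

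For the proportional ascent we then show that every basin has exactly the mean fitness of the whole space. Under a concentration condition on the local gains, selecting the starting point by its fitness is asymptotically without effect. For instance, take any symmetric $n$-city traveling salesman problem with distances in $[0,1]$ and tour-length variance of order $n$. Starting proportional 2-opt from the best of $\exp(o(n^{1/4}))$ random tours changes the law of the final tour by $o(1)$ in total variation.

**Key words.** Local search, attraction basin, elementary landscape, randomized starting solution, Stein's method

**AMS subject classifications.** 68W20, 90C27, 60C05, 60F10

## 1. Introduction.

Restarting a local search from random points is the simplest way to handle a function with many local optima. Garnier and Kallel [6] analyzed it in terms of the number $N$ of local optima and the normalized sizes $(\alpha_j)$ of their basins. They computed the number of restarts needed when the basins are equal (the D-configuration) or uniformly random. They then estimated $N$ by fitting a family $H^\gamma$ of Gamma laws to the basin sizes. Later estimators are compared in [1, 10].

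In this approach the law of $(\alpha_j)$ is an input, and nothing ties it to the function being optimized. Three points raised in [6] call for such a link. First, in their experiments the global optimum was found much sooner than the model predicts, because its basin was larger than the others. Enumeration of small NK landscapes has since suggested that basin sizes grow exponentially with fitness [15]. Second, they recall from [16, p. 456] the experimental finding that better-than-average starting points do not help. Third, they leave open the comparison between steepest ascent and first improvement.

This paper proves theorems on these three points for *elementary landscapes*. This class, introduced by Grover [9] and developed by Stadler [19], contains weighted Max-Cut, graph coloring, graph bipartitioning, the $p$-spin models and the symmetric traveling salesman problem.

Earlier results on this class say little about where a search ends. Grover showed that local optima are at least as good as the average, and further local properties are given in [21]. A heuristic relation between the number of optima and the correlation length was proposed in [20]. For several random and biological models it is known that many points have *some* improving path to a high peak (see the review [18]), but this does not give the probability that such a path is followed. Other algorithms beat exhaustive search by an exponential factor, such as Schöning's walk for $k$-SAT [17] and the method of Le Gall and Tamaki for classes of Max-$k$-CSP [11]. They are not ascents, and they give no information on basins. We know of no earlier exponential lower bound on basin sizes that holds throughout the class of elementary landscapes.

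We work with the two randomized ascents of Section 2 and study three questions.

- Direct problem (Section 4): Given the height of a local optimum, how large must its basin be, and how many restarts detect it?
- Inverse problem (Section 5): Can $N$ be estimated with a guarantee, without assuming a law for $(\alpha_j)$?
- Starting points (Section 6): How much does the fitness of the starting point influence the optimum that is reached?

Section 7 applies the answers to standard problems.

## 2. Notations and Definitions.

The search space $E$ is the vertex set of a finite undirected $d$-regular graph, and $f:E\to\mathbb R$ is a nonconstant fitness to be maximized. Sums over $y$ run over the neighbors of $x$, and $\Delta(x,y)=f(x)-f(y)$ is the *loss* of the move from $x$ to $y$. A local optimum is a point with no strictly better neighbor. We denote by $X$ a uniform point of $E$. We write $u_+=\max(u,0)$ and $\ln_+u=\ln\max(u,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

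**DEFINITION 2.1.** *The landscape is elementary if, after the mean of $f$ has been subtracted, there is $\lambda>0$ such that*
$$\sum_y\Delta(x,y)=\lambda f(x)\qquad\text{for all }x\in E. \tag{1}$$
*Its correlation length is $\ell=d/\lambda$.*

We assume (1) unless stated otherwise. The local fluctuations are measured by any positive numbers $v$ and $s$ such that, for all $x$,
$$\sum_y\Delta(x,y)_+^2\le v,\qquad \frac1d\sum_y\Big(\Delta(x,y)-\frac{f(x)}{\ell}\Big)^2\le s^2. \tag{2}$$
Thus $s$ bounds the standard deviation of the fitness within a neighborhood. We use two normalized heights:
$$z(x)=f(x)\sqrt{\lambda/v},\qquad t(x)=\frac{f(x)}{\ell s}.$$

**RANDOMIZED ASCENT.**

*Input:* a point $x$, and a function $\psi$ with $\psi(u)=0$ for $u\le0$ and $\psi(u)>0$ for $u>0$.

*Algorithm:* repeat the following steps.

- Compute $O(x)=\sum_y\psi(f(y)-f(x))$, and stop if $O(x)=0$.
- Move to the neighbor $y$ with probability $\psi(f(y)-f(x))/O(x)$.

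*Output:* the final point, denoted by $\Theta(x)$ for the input $x$.

Taking $\psi(u)=1$ for $u>0$ gives *first improvement* (FI), with the neighborhood scanned in a fresh random order at each step. Taking $\psi(u)=u_+$ gives the *proportional ascent* (PA), which is Gillespie's adaptive walk [7]. Neither rule changes when $f$ is multiplied by a positive constant.

**DEFINITION 2.2.** *For a local optimum $m$, let $a_m(x)=\mathbb P(\Theta(x)=m)$. The size of the basin of $m$ is $B(m)=\sum_xa_m(x)$.*

One run from a uniform point detects $m$ with probability $\alpha_m=B(m)/|E|$. For a deterministic rule such as steepest ascent, this is the definition used in [6].

## 3. Summary of the results.

*Direct problem.* Every local optimum $m$ of every elementary landscape satisfies
$$B(m)\ge \exp\big(z(m)^2/2-1\big)\qquad\text{for PA}, \tag{3}$$
$$B(m)\ge \tfrac34\exp\big((\ell-1)\ln_+^2(t(m)/12)\big)\qquad\text{for FI and PA, if }\ell\ge2. \tag{4}$$
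The exponent in (4) is asymptotically optimal as $\ell,t\to\infty$. For steepest ascent there are elementary landscapes, with $\ell$ arbitrarily large, in which the basins of the global optima have mean size $O(t^2)$.

*Inverse problem.* Given $\lambda$ and the relevant bound in (2), runs can be abandoned at random so that each optimum is detected with a probability computable from its neighborhood, while (3) or (4) still holds. This gives an unbiased estimator of the number of optima above a given height. Its variance bound improves on that of uniform sampling by the factor (3) or (4).

*Starting points.* For PA, $\sum_xa_m(x)f(x)=0$ for every $m$. If $\sum_y\Delta(X,y)_+^2$ is concentrated and single moves are small, the law of the final optimum is nearly unchanged by very strong selection of the starting point.

*Applications.* The following holds with high probability for FI and PA on $n$ bits. In the Sherrington–Kirkpatrick model every local optimum has a basin of size at least $e^{cn}$. In the $p$-spin model with $p$ fixed and large, the mean basin size is at most $e^{2n\ln p/p}$, while the basin of a global optimum has size at least $e^{n\ln^2p/(9p)}$.

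## 4. Direct problem.

Computing $B(m)$ requires a sum over all improving paths to $m$. We avoid this sum by prescribing the flow that leaves each point, and discarding the excess. For a function $w:E\to[0,\infty)$, put
$$I(x)=1+\sum_y\psi(\Delta(x,y))\,w(y).$$
We call $w$ *admissible* if $O(x)w(x)\le I(x)$ for all $x$. The corresponding *thinned ascent* starts from $X$. At each visited point $x$ that is not a local optimum, it continues with probability $O(x)w(x)/I(x)$ and is abandoned otherwise. Rejection is used in a similar way in the uniform generation of graphs [13].

**PROPOSITION 4.1.** *On any landscape, if $w$ is admissible, the thinned ascent visits each point $x$ with probability exactly $I(x)/|E|$. In particular $B(m)\ge I(m)$.*

*Proof.* We use induction on $f(x)$. The point $x$ is visited at most once, either as the starting point or from a strictly worse neighbor $y$. The first event has probability $1/|E|$. The second has probability
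$$\frac{I(y)}{|E|}\cdot\frac{O(y)w(y)}{I(y)}\cdot\frac{\psi(\Delta(x,y))}{O(y)}.$$
These probabilities add up to $I(x)/|E|$. Finally, abandoning runs can only lower the probability of reaching $m$. □

It remains to find large admissible functions. For PA, equation (1) reduces this to a differential equation.

**THEOREM 4.2.** *Consider PA. Assume (1), or only that $\sum_y\Delta(x,y)\ge\lambda f(x)$ for all $x$, with $f$ not necessarily centered. There is an explicit admissible $w$ such that every local optimum with $f(m)\ge0$ satisfies*
$$B(m)\ge I(m)\ge\exp\big(z(m)^2/2-1\big).$$
*The thinned ascent visits on average at most $1+2\sqrt\ell\,(z^*+1)$ points, where $z^*=\max_x z(x)_+$.*

Under (1), every local optimum has $f(m)\ge0$.

*Proof.* Scale $f$ so that $v=\lambda$, and hence $z=f$. Let
$$R(u)=e^{u^2/2}\int_{-\infty}^ue^{-r^2/2}dr=\int_0^\infty e^{ur-r^2/2}dr. \tag{5}$$
The function $R$ and all its derivatives are positive, and $R'(u)=1+uR(u)$. We take $w=R(f)/\lambda$.

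*Step 1. Admissibility.* By convexity, $R(f(y))\ge R(f(x))-\Delta(x,y)R'(f(x))$. By hypothesis, $\sum_y\Delta(x,y)_+\ge O(x)+\lambda f(x)$. With (2), these give
$$I(x)\ge1+\frac{O(x)+\lambda f(x)}{\lambda}R(f(x))-R'(f(x))=O(x)w(x).$$

*Step 2. Value at an optimum.* Let $z=z(m)$. The bound is trivial if $z\le1$, so assume $z>1$. All losses at $m$ are nonnegative, and their sum $D$ is at least $\lambda z$. Jensen's inequality with weights $\Delta(m,y)/D$ gives
$$I(m)\ge\frac D\lambda R\Big(z-\frac vD\Big)\ge zR\Big(z-\frac1z\Big).$$
Since $R(u)\ge e^{u^2/2}$ for $u\ge0$, this is at least $e^{z^2/2-1}$.

*Step 3. Length of a run.* We have $\sum_y\Delta(x,y)_+\le\sqrt{dv}$, and $R$ is increasing. The mean number of visited points is therefore
$$\mathbb E\,I(X)\le1+\sqrt\ell\;\mathbb E\,R(f(X)).$$
For $r\ge0$, grouping the two orientations of each edge gives
$$\lambda\,\mathbb E\big[f(X)e^{rf(X)}\big]\le\mathbb E\sum_y\Delta(X,y)_+\big(e^{rf(X)}-e^{rf(y)}\big)\le rv\,\mathbb E\,e^{rf(X)}.$$
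Hence $\mathbb E\,e^{rf(X)}\le e^{r^2/2}$; this is Chatterjee's argument [3]. In the second integral of (5), use this bound for $r\le2z^*$, and use $f\le z^*$ for $r>2z^*$. We obtain $\mathbb E\,R(f(X))\le2z^*+2$. □

When $t(m)$ is large, almost all moves near the top are losing moves. This gives a second bound, which holds for both rules.

**THEOREM 4.3.** *Consider FI or PA on an elementary landscape with $\ell\ge2$. There is an explicit admissible $w$ such that every local optimum satisfies*
$$B(m)\ge I(m)\ge\tfrac34\exp\big((\ell-1)\ln_+^2(t(m)/12)\big).$$
*The thinned ascent visits on average fewer than three points.*

*Proof.* Scale $f$ so that $s=1$. At a point $x$, the loss $\Delta$ of a uniform move then has mean $t=t(x)$ and variance at most 1. We take $w(x)=G(t(x))/d$, where $G(t)=0$ for $t<0$ and
$$G(t)=\exp\Big((\ell-1)\ln_+^2\frac{t+2}{6}\Big)\quad\text{for }t\ge0.$$

*Step 1. Points with $t\le4$.* If $t<0$, then $w(x)=0$. If $0\le t\le4$, then $G(t)=1$ and $O(x)\le d$. For PA, the last bound follows from $\mathbb E(-\Delta)_+\le\mathbb E|\Delta-t|\le1$. In both cases $O(x)w(x)\le1\le I(x)$.

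*Step 2. Points with $t>4$.* We have $\mathbb P(\Delta<0)\le t^{-2}$. Also $(-\Delta)_+\le(t-\Delta)^2/(4t)$, so that $\mathbb E(-\Delta)_+\le1/(4t)\le(t-2)/t^2$. For both rules, therefore,
$$O(x)w(x)\le\psi(t-2)\,G(t)/t^2. \tag{6}$$

By Chebyshev's inequality, at least $3d/4$ neighbors $y$ have $|\Delta(x,y)-t|\le2$. They satisfy $t(y)\ge t'$, where $t'+2=(1-1/\ell)(t+2)\ge3$. Since $G$ and $\psi$ are nondecreasing,
$$I(x)\ge\tfrac34\,\psi(t-2)\,G(t'). \tag{7}$$

Let $b=\ln((t+2)/6)$ and $b'=\ln_+((t'+2)/6)$. Then $0\le b-b'\le1/(\ell-1)$, so $(\ell-1)(b^2-b'^2)\le2b$. Hence
$$G(t)/G(t')\le\big((t+2)/6\big)^2\le t^2/16.$$
By (6) and (7), $O(x)w(x)\le I(x)/12$. Thus $w$ is admissible.

*Step 3. Conclusion.* The bound on $I(m)$ is trivial if $t(m)\le12$. Otherwise it follows from (7), because $\psi(t-2)\ge1$ and $t'+2\ge t/2$. Finally, Steps 1 and 2 give
$$\mathbb E\,I(X)=1+\mathbb E[O(X)w(X)]\le2+\mathbb E\,I(X)/12,$$
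so that $\mathbb E\,I(X)<3$. □

**COROLLARY 4.4.** *Under the assumptions of (3) or (4), let $b$ be the right side of that bound at fitness $u\ge0$, and let $a>1$. Then $M\ge(|E|/b)(\ln N+\ln a)$ independent runs, thinned or not, detect all local optima of fitness at least $u$ with probability at least $1-1/a$.*

*Proof.* Each of these optima is missed with probability at most $e^{-Mb/|E|}\le1/(Na)$. □

The next statement shows that the exponent of (4) cannot be improved asymptotically, and that (4) does not extend to steepest ascent.

**PROPOSITION 4.5.** *Let $\ell\ge2$ be an integer and let $T\ge e$. For each of the following properties there is an elementary landscape with correlation length $\ell$, whose global optima have $t(m)\ge T$, and which has that property.*

*1. For every ascent rule, the basins of the global optima have mean size at most $\exp(\ell\ln^2T+C\ell\ln T)$.*

*2. For steepest ascent, they have mean size at most $CT^2$.*

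*Proof.* The space consists of levels $0,\dots,L$, and level $j$ has fitness $f_j=\ell u_j$. Put $f_0=-1$ and
$$f_j=\frac{f_{j-1}+e_j}{1-1/\ell},\qquad e_1=2,\qquad e_j=\frac1{1+u_{j-1}}\ \ (1<j<L),\qquad e_L=0.$$
Here $L-1$ is the first index with $u_{L-1}\ge4T$. The gaps are $D_j=f_j-f_{j-1}=u_j+e_j$.

We have $0<u_1\le1$, and $1+u_j\le2(1+u_{j-1})$ for $j\ge2$. Hence $L\ge3$ and $u_{L-1}\le9T$. Moreover, for $1\le j<L$,
$$\frac1{1+u_j}\le e_j\le\frac4{1+u_j},\qquad \max(D_j,D_{j+1})\le2(1+u_j).$$

A point of level $j\ge1$ has a fraction $p_j$ of its neighbors in level $j+1$ and the others in level $j-1$, where
$$p_j=\frac{e_j}{D_j+D_{j+1}}\ge\frac1{4(1+u_j)^2}\quad(j<L),\qquad p_L=0.$$
Its mean loss is $u_j$. The variance of its loss is $e_j(u_j+D_{j+1})\le12$ for $j<L$, and is zero for $j=L$. A point of level 0 has a fraction $p_0=1/(\ell D_1)$ of its neighbors in level 1 and the others in level 0. Its mean loss is $u_0$, with variance at most $D_1/\ell\le2$. So (1) holds, and we may take $s=4$. Level $L$ then has $t\ge T$.

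All these fractions are rational. Choose $d$ so that the $dp_j$ are integers. Then choose large even level sizes with $n_jp_j=n_{j+1}(1-p_{j+1})$. The landscape is realized by biregular bipartite graphs between consecutive levels and a regular graph inside level 0. Since $n_j/n_{j+1}\le1/p_j$,
$$\frac{|E|}{n_L}\le3\ell(L+1)\prod_{j=1}^{L-1}4(1+u_j)^2.$$

For $1<j<L$ we have $u_j-u_{j-1}\ge\max(1,u_{j-1})/(\ell-1)$. So at most $\ell$ positive indices have $u_j<1$, and afterwards $\ln u_j$ grows by at least $1/\ell$ per level. Consequently $L\le C\ell\ln T$, and
$$\sum_{j=1}^{L-1}2\ln_+u_j\le\sum_{i\ge0}2\big(\ln(9T)-i/\ell\big)_+\le\ell\ln^2(9T)+2\ln(9T).$$
The $n_L$ global optima share a total basin size of at most $|E|$. This proves point 1.

For point 2, fix a small rational $\delta>0$. For each $1\le j\le L-2$, add a *trap*, which is a new class of points of fitness $F_j=f_{j+1}+\delta<f_L$.

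- A point of level $j$ now has a fraction $e_j/(2D_j+2D_{j+1}+\delta)$ of its neighbors in this trap, the same fraction in level $j+1$, and the rest in level $j-1$.
- A point of the trap has a fraction $F_j/(\ell(D_{j+1}+\delta))<1$ of its neighbors in level $j$, and the rest in the trap.

Equation (1) still holds. As $\delta\to0$, the variances on the levels tend to their former values, and the variance in the trap tends to $u_{j+1}e_{j+1}\le4$. So $s=4$ remains valid for small $\delta$. The classes form a tree, so compatible class sizes exist as before.

Steepest ascent from any level below $L-1$ ends in a trap, whose points are local optima. The basins of the global optima therefore have mean size $1+1/p_{L-1}\le CT^2$. □

Fix $T>12$ in point 2. By Theorem 4.3, FI finds a global optimum with exponentially fewer restarts, in $\ell$, than steepest ascent.

## 5. Inverse problem.

The multiplicities used in [6] are informative only once some optima have been detected several times, and they are interpreted through a model of $(\alpha_j)$. The thinned ascent needs neither repetitions nor a model. When it reaches $m$, the probability $I(m)/|E|$ of that event can be computed from the fitnesses of $m$ and its $d$ neighbors.

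Let $N(u)$ be the number of local optima of fitness at least $u\ge0$, so that $N(0)=N$. Use the function $w$ of Theorem 4.2 or 4.3, and let $b$ be the corresponding lower bound on $I$ at fitness $u$. Give a thinned run the score $Y=|E|/I(m)$ if it reaches an optimum $m$ with $f(m)\ge u$, and the score $Y=0$ otherwise.

**PROPOSITION 5.1.** *1. The mean score $\hat N$ of $M$ independent thinned runs is an unbiased estimator of $N(u)$. If $N(u)>0$, then*
$$\mathbb E\Big(\frac{\hat N}{N(u)}-1\Big)^2\le\frac{|E|}{M\,b\,N(u)}.$$

*2. If a detected optimum of fitness at least $u$ is retained with probability $b/I(m)$, then one run returns each such optimum with probability exactly $b/|E|$.*

*Proof.* By Proposition 4.1, each of the $N(u)$ optima contributes 1 to $\mathbb E\,Y$. It contributes $|E|/I(m)\le|E|/b$ to $\mathbb E\,Y^2$. Point 2 follows from the same proposition. □

Testing uniform points for local optimality [1] is the case $w=0$, $b=1$. Point 2 says that the D-configuration can be *enforced* on the optima above a given height, at the price of abandoned runs.

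## 6. Choice of the starting points.

In this section the rule is PA and the landscape is elementary.

### 6.1. A conservation law.

**PROPOSITION 6.1.** *For every local optimum $m$ and every $\phi:E\to\mathbb R$,*
$$\sum_xa_m(x)\Big[\lambda f(x)\phi(x)-\sum_y\Delta(x,y)_+\big(\phi(x)-\phi(y)\big)\Big]=0. \tag{8}$$
*In particular $\sum_xa_m(x)f(x)=0$, so $f(X)$ is uncorrelated with every function of $\Theta(X)$.*

*Proof.* Conditioning on the first move from $y$ gives $O(y)a_m(y)=\sum_{x}\Delta(x,y)_+a_m(x)$, where $x$ runs over the neighbors of $y$. At a local optimum both sides vanish. Multiply by $\phi(y)$ and sum over $y\in E$:
$$\sum_xa_m(x)O(x)\phi(x)=\sum_xa_m(x)\sum_y\Delta(x,y)_+\phi(y).$$
Substituting $O(x)=\sum_y\Delta(x,y)_+-\lambda f(x)$ gives (8). The last assertion is the case $\phi=1$. □

### 6.2. Selection by fitness.

Equation (1) is the linear regression condition of Stein's method of exchangeable pairs [5]. Equation (8) says that the resulting Stein identity holds *inside each basin*. We use this to pass from absence of correlation to approximate independence, far into the tail of $f$.

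Let $\sigma^2=\mathbb Ef(X)^2$, and define
$$q=\frac1{\lambda\sigma^2}\sum_y\Delta(X,y)_+^2,\qquad r=\frac1{\lambda\sigma^3}\sum_y\Delta(X,y)_+^3,\qquad\varepsilon_k=\|q-1\|_k+\|r\|_k,$$
where $\|\cdot\|_k$ is the $L^k$ norm. Summing (8) over $m$ with $\phi=f$ shows that $\mathbb Eq=1$.

A random point $X'$ is a *selection of strength $K$* if its density with respect to the uniform law is a nondecreasing function of $f$ bounded by $K$. The best of $K$ independent uniform points, with ties broken at random, is one example. Another is $X$ conditioned on reaching a threshold that is reached with probability at least $1/K$.

**THEOREM 6.2.** *For PA on an elementary landscape, every selection $X'$ of strength $K$ and every $k\ge4$ satisfy*
$$d_{TV}\big(\Theta(X'),\Theta(X)\big)\le Ck^{3/4}\varepsilon_k^{1/2}+Ke^{-k/2}.$$

The proof controls relative errors in Gaussian tails, in the spirit of [4].

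*Proof.* Put $W=f(X)/\sigma$, $A=\sqrt k$ and $\tau=\sqrt{A\varepsilon_k}$. The first term of the bound is $CA\tau$, so we may assume that $A\tau$ is below a small absolute constant. Let
$$\omega(u)=\exp\big(\min(u_+,A)^2/2\big),\qquad\Omega=\mathbb E\,\omega(W).$$
For a standard normal $Z$ and $a\le A$, the usual Gaussian tail estimates give
$$\mathbb P(Z\ge a\pm\tau)=(1+O(A\tau))\,\mathbb P(Z\ge a),\qquad\mathbb P(Z\ge a)\ge\frac{c}{A\,\omega(a)}. \tag{9}$$
Fix a set of local optima, and let $g$ be the sum of $a_m$ over this set. Then $0\le g\le1$, and $g=1$ for the set of all optima. We must bound $|\mathbb Eg(X')-\mathbb Eg(X)|$.

*Step 1. The Stein equation.* For $a\le A$, let $h_a$ be equal to 0 on $(-\infty,a]$, equal to 1 on $[a+\tau,\infty)$, and linear in between. Put $\bar h_a=\mathbb Eh_a(Z)$. The bounded solution of
$$\varphi'(u)-u\varphi(u)=h_a(u)-\bar h_a$$
satisfies $|\varphi'|\le2$ and, almost everywhere, $|\varphi''|\le2/\tau$ [5, Lemma 2.4]. We claim that
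$$|\varphi'|\le C\bar h_aA\,\omega,\qquad|\varphi''|\le C\bar h_aA\,\omega/\tau. \tag{10}$$

On $[a,\infty)$ this follows from the quoted bounds, since $\bar h_aA\omega\ge c$ there by (9). On $(-\infty,a)$ we have $\varphi=-\bar h_aR$, with $R$ as in (5). The functions $R'=1+uR$ and $R''=u+(1+u^2)R$ are positive and increasing, and $R\le\sqrt{2\pi}\,e^{u^2/2}$. For $u\le A$ they are thus at most $CA\omega$ and $CA^2\omega$ respectively. As $A\le1/\tau$, this proves (10).

*Step 2. Use of the conservation law.* Apply (8) to $\phi=\varphi(f/\sigma)$, and expand $\phi(y)$ around $f(x)/\sigma$. Only points with $f(y)<f(x)$ occur, and $\omega$ is nondecreasing. So (10) gives
$$\big|\mathbb E\,g(X)\big(W\varphi(W)-q\varphi'(W)\big)\big|\le C\bar h_aA\;\mathbb E[\omega(W)r]/\tau.$$
Therefore
$$\big|\mathbb E\,g(X)\big(h_a(W)-\bar h_a\big)\big|\le C\bar h_aA\;\mathbb E\big[\omega(W)(|q-1|+r/\tau)\big].$$
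Since $1\le\omega\le e^{k/2}$, we have $\|\omega(W)\|_{k/(k-1)}\le\sqrt e\,\Omega$. Hölder's inequality and the identity $A\varepsilon_k/\tau=\tau$ yield
$$\big|\mathbb E\,g(X)\big(h_a(W)-\bar h_a\big)\big|\le C\tau\Omega\,\bar h_a. \tag{11}$$

*Step 3. $\Omega\le CA$.* Take $g=1$ and $a=u-\tau$ in (11), with $0\le u\le A$. By (9),
$$\mathbb P(W\ge u)\le C(1+\tau\Omega)\,\mathbb P(Z\ge u).$$
As $ue^{u^2/2}\mathbb P(Z\ge u)\le1$, it follows that
$$\Omega=1+\int_0^Aue^{u^2/2}\,\mathbb P(W\ge u)\,du\le1+CA+CA\tau\,\Omega.$$
The last term is absorbed by the left side, because $A\tau$ is small.

*Step 4. Conclusion.* We have $h_a\le\mathbf 1_{[a,\infty)}\le h_{a-\tau}$. By (9), (11) and Step 3, for all $a\le A$,
$$\mathbb E[g(X);W\ge a]=\mathbb P(Z\ge a)\big(\mathbb Eg(X)+O(A\tau)\big).$$
Comparing with the case $g=1$, we obtain
$$\big|\mathbb E[g(X)\mid W\ge a]-\mathbb Eg(X)\big|\le CA\tau\quad(a\le A),\qquad\mathbb P(W\ge A)\le e^{-k/2}.$$
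The density of $X'$ is nondecreasing in $f$. Its law is therefore a mixture of the laws of $X$ given $W\ge a$. The components with $a>A$ have total weight at most $\mathbb P(f(X')>\sigma A)\le Ke^{-k/2}$. The theorem follows. □

## 7. The results at work.

"With high probability" means with probability tending to 1 as $n\to\infty$. On $\{-1,1\}^n$ the operator is the one-bit flip, and $x^i$ denotes $x$ with bit $i$ flipped.

### 7.1. Quadratic landscapes.

Let $f(x)=\sum_{i<j}J_{ij}x_ix_j$, where $J\neq0$ is symmetric with zero diagonal. Write $\|J\|$ and $\|J\|_F$ for its spectral and Frobenius norms, and put $\eta=\|J\|/\|J\|_F$.

**COROLLARY 7.1.** *For PA on a quadratic landscape:*

*1. Every local optimum has $B(m)\ge\exp\big(f(m)^2/(2n\|J\|^2)-1\big)$.*

*2. If $\eta\to0$ and $\ln K=o(\eta^{-1/3})$, then selections of strength $K$ change the law of the final optimum by $o(1)$ in total variation.*

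*Proof.* With $h=Jx$, the losses are $2x_ih_i$. So $\lambda=4$, and we may take $v=4n\|J\|^2$. This gives point 1.

For point 2, we have $\sigma^2=\|J\|_F^2/2$ and $q=S/\sigma^2$, where $S=\sum_i(x_ih_i)_+^2$. We use the moment inequality [2, Chapter 15]
$$\|S-\mathbb ES\|_k\le C\sqrt k\,\Big\|\Big(\sum_j\big(S(X^j)-S(X)\big)^2\Big)^{1/2}\Big\|_k.$$
Let $J_j$ be the $j$-th row of $J$, and put $b_i=x_i(x_ih_i)_+$. The derivative of $u_+^2$ is 2-Lipschitz, so
$$|S(x^j)-S(x)|\le4|(Jb)_j|+4|J_j|^2+h_j^2.$$
In Euclidean norm, $|b|\le|h|$ and $|J_j|\le\|J\|$. Khintchine's inequality gives $\|h_j\|_k\le\sqrt k\,|J_j|$ for all $k\ge2$. Hence $\|S-\mathbb ES\|_k\le Ck^{3/2}\|J\|\,\|J\|_F$. Likewise
$$\|r\|_k\le C\sigma^{-3}\sum_j\|h_j\|_{3k}^3\le Ck^{3/2}\eta.$$
Thus $\varepsilon_k\le Ck^{3/2}\eta$, and Theorem 6.2 gives the bound $Ck^{3/2}\eta^{1/2}+Ke^{-k/2}$. Choose $k\to\infty$ with $\ln K=o(k)$ and $k=o(\eta^{-1/3})$. □

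For Max-Cut on a $D$-regular graph, $-J$ is the adjacency matrix. A locally optimal cut containing a fraction $1/2+\epsilon$ of the edges then has $B(m)\ge e^{\epsilon^2n/2-1}$, whatever the degree. Point 2 applies whenever $D=o(n)$, since $\eta=\sqrt{D/n}$.

In the Sherrington–Kirkpatrick model the $J_{ij}$, $i<j$, are independent $\mathcal N(0,1/n)$ variables.

**COROLLARY 7.2.** *In the Sherrington–Kirkpatrick model, with high probability, every local optimum has $B(m)\ge e^{cn}$ for both FI and PA. For some $c'>0$, all local optima are then detected with high probability by $2^{(1-c')n}$ runs.*

*Proof.* At a fixed point, the losses are independent $\mathcal N(0,4-8/n)$ variables plus a common independent Gaussian term. For $n\ge4$ and $\delta\le1$, the probability that at least $n/4$ of them lie in $[0,\delta]$ is thus at most $2^n\delta^{n/4}$. Take $\delta=2^{-9}$ and sum over $E$. With high probability, every local optimum $m$ has at least $3n/4$ losses larger than $\delta$. With high probability we also have the standard bound $\|J\|\le3$. Then $f(m)\ge3\delta n/16$, and Corollary 7.1 settles the case of PA.

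For FI, let $x$ be at Hamming distance $j$ from $m$. Then $|J(x-m)|^2\le36j$, so at most $144j/\delta^2$ coordinates of $J(x-m)$ have modulus at least $\delta/2$. Put
$$j_0=\Big\lfloor \frac{n}{12(1+144/\delta^2)}\Big\rfloor.$$
If $j\le j_0$, at least $2n/3$ neighbors of $x$ are both strictly worse than $x$ and farther from $m$. In particular $O(x)\le n/3$. The function equal to $2^{j_0-j}/n$ for $j\le j_0$, and to zero elsewhere, is therefore admissible. Proposition 4.1 gives $B(m)\ge2^{j_0}/3$.

The last assertion follows by the union bound used in Corollary 4.4. □

### 7.2. The traveling salesman problem.

Consider $n\ge5$ cities with symmetric distances in $[0,1]$, and the 2-opt operator. Let $f(x)$ be the mean tour length minus the length of $x$. Each edge of the tour is removed by $n-3$ moves, and each other edge is inserted by two moves. Hence (1) holds with $\lambda=n-1$ and $d=n(n-3)/2$.

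**COROLLARY 7.3.** *For PA, every 2-optimal tour has $B(m)\ge\exp(f(m)^2/(4n)-1)$. If $\sigma^2/n$ stays bounded away from zero and $\ln K=o(n^{1/4})$, then selections of strength $K$ change the law of the final tour by $o(1)$ in total variation.*

*Proof.* Since $|\Delta|\le2$, we may take $v=2n(n-1)$ in Theorem 4.2.

Represent $X$ by a uniform permutation, and index the moves by pairs of positions. A transposition affects at most $4n$ moves, so it changes $q$ by at most $20/\sigma^2$. By Maurey's inequality [12], a function that changes by at most $b$ under any transposition has centered $L^k$ norm at most $Cb\sqrt{kn}$. Moreover $r\le2q/\sigma\le4n/\sigma^3$. Thus $\varepsilon_k=O(\sqrt{k/n})$, and Theorem 6.2 gives the bound $O(kn^{-1/4})+Ke^{-k/2}$. Choose $k\to\infty$ with $\ln K=o(k)$ and $k=o(n^{1/4})$. □

### 7.3. The global optimum against the mean basin.

The $p$-spin landscape is
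$$f(x)=\sqrt{n\Big/\binom np}\ \sum_{|S|=p}g_S\prod_{i\in S}x_i,$$
where the $g_S$ are independent standard normal variables. It is elementary, with $\lambda=2p$ and $\ell=n/(2p)$.

**THEOREM 7.4.** *There is $p_0$ such that, for every fixed $p\ge p_0$, with high probability,*
$$\frac{|E|}N\le\exp\Big(\frac{2n\ln p}p\Big)\qquad\text{and}\qquad B(m^*)\ge\exp\Big(\frac{n\ln^2p}{9p}\Big)$$
*for every global optimum $m^*$, under both FI and PA. The expected number of runs needed to detect $m^*$ is then at most $N\exp(-n\ln^2p/(10p))$.*

*Proof.* Put $\rho=(p-1)/(n-1)$. The losses $\Delta_i(x)=\Delta(x,x^i)$ have variance $4p$ and pairwise correlation $\rho$. For fixed $x$ they can be written
$$\Delta_i(x)=2\sqrt p\,\big(\sqrt{1-\rho}\,\xi_i+\sqrt\rho\,\xi_0\big), \tag{12}$$
with independent standard normal variables $\xi_0,\dots,\xi_n$.

*Step 1. The basin of $m^*$.* Chernoff's bound gives
$$\mathbb P\Big(\sum_{i=1}^n\xi_i^2\ge4n\Big)\le(2e^{-3/2})^n=o(2^{-n}). \tag{13}$$
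So, with high probability, (2) holds with $s=4\sqrt p$.

A random choice yields $e^{cn}$ points whose pairwise overlaps $x\cdot y/n$ lie in $[-1/2,1/2]$. Their fitnesses have variance $n$ and covariances at most $n(2^{-p}+o(1))$. By Sudakov's minoration and Gaussian concentration [2], $f(m^*)\ge cn$ with high probability, where $c$ does not depend on $p$. Thus $t(m^*)\ge c\sqrt p$. Theorem 4.3 now gives
$$\ln B(m^*)\ge\Big(\frac n{2p}-1\Big)\Big(\frac12\ln p-C\Big)^2-1,$$
which is the required bound for large $p$.

*Step 2. The mean of $N$.* This first moment is classical [8], and a lower bound suffices. Let $P$ be the probability that a given point is a local optimum, and put $u=\sqrt{2\ln p}$. By (12),
$$P\ge\mathbb P(\sqrt\rho\,\xi_0\ge u)\,\mathbb P(\xi_1\ge-u)^n\ge\exp\Big(-\frac{n\ln p}{p-1}-\frac np-o(n)\Big).$$
So $P\ge e^{-\kappa n}$ for large $p$ and $n$, where $\kappa=3\ln p/(2p)$.

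*Step 3. Correlation between two points.* Let $x$ and $y$ have overlap $\theta$. Up to sign, $\mathrm{Cov}(\Delta_i(x),\Delta_j(y))$ equals $\mathrm{Cov}(\Delta_i(x),\Delta_j(x))$ times a factor $Q_k$. This factor is the mean of $\prod_{l\in S}x_ly_l$ over the $k$-subsets $S$ of the $n'$ indices other than $i$ and $j$. Here $k=p-1$ if $i=j$, and $k=p-2$ otherwise.

Let $\theta'=\theta+O(1/n)$ be the overlap on these $n'$ indices. The Krawtchouk recurrence reads
$$(n'-k)Q_{k+1}=n'\theta'Q_k-kQ_{k-1}.$$
By induction, $Q_k$ is a combination of the powers $\theta'^{\,k-2l}$, $l\ge0$. The leading coefficient is $1+O(1/n)$, and the others are $O(n^{-l})$, with constants depending on $p$. For $p\ge6$ it follows that
$$|Q_k|\le\bar Q:=|\theta|^{p-2}+O(\theta^2/n+n^{-2}).$$

The cross-covariance matrix of the two loss vectors is symmetric, with absolute row sums at most $4p^2\bar Q$. For large $n$, the covariance matrix of each vector has all its eigenvalues at least $2p$. The largest canonical correlation $\chi$ of the two vectors is therefore at most $\min(1,2p\bar Q)$.

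*Step 4. The second moment.* Gaussian hypercontractivity [14] states that events $\mathcal A,\mathcal A'$ determined by two such vectors satisfy
$$\mathbb P(\mathcal A\cap\mathcal A')\le\big(\mathbb P(\mathcal A)\mathbb P(\mathcal A')\big)^{1/(1+\chi)}.$$
So $x$ and $y$ are both local optima with probability at most $P^2e^{2\kappa n\chi}$.

For large $p$ we have $2\kappa\min(1,2p|\theta|^{p-2})\le\theta^4/4$ on $[-1,1]$. Indeed, use the first term of the minimum for $|\theta|\ge1/2$, and the second for $|\theta|\le1/2$. Hence
$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\mathbb E\exp\big(n\theta^4/4+O(\theta^2+1/n)\big),$$
where $\theta$ is now the mean of $n$ independent signs. The exponent tends to 0 in probability. The integrand is bounded in $L^{3/2}$, because $\mathbb Ee^{3n\theta^2/8}\le2$. So the right side tends to 1.

By Chebyshev's inequality, $N\ge|E|e^{-\kappa n}/2$ with high probability. This proves the first bound. The last assertion follows by writing $|E|/B(m^*)=N\cdot(|E|/N)/B(m^*)$. □

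Under $H^\gamma$ with fixed $\gamma$, the largest basin exceeds the mean by a factor $O(\ln N)$ with high probability. For FI and PA, no such law can describe these landscapes.

**REMARK.** Theorem 4.2 also applies to some landscapes that are not elementary. Consider an NK landscape $f=\sum_{a=1}^nf_a$ with independent standard normal table entries. Suppose that each table reads $k$ bits and that each bit is read by $k$ tables.

At a fixed $x$, the sums $b_i=\sum_{a\text{ reads }i}f_a(x^i)$ are independent $\mathcal N(0,k)$ variables, and $\sum_i\Delta_i(x)=kf(x)-\sum_ib_i$. By (13) and a Gaussian tail bound, with high probability all $x$ satisfy
$$\sum_ib_i\le2n\sqrt k,\qquad\sum_i\Delta_i(x)^2\le2k^2\sum_af_a(x)^2+2\sum_ib_i^2\le16nk^2.$$
Apply Theorem 4.2 to $f-2n/\sqrt k$, with $\lambda=k$. Under PA, every local optimum then has
$$B(m)\ge\exp\Big(\frac{(f(m)-2n/\sqrt k)_+^2}{32nk}-1\Big).$$

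### 7.4. Discussion.

For randomized ascents on elementary landscapes, the height of an optimum forces a lower bound on its basin, with no statistical hypothesis on $(\alpha_j)$. This is a rigorous, one-sided form of the relation observed in [6, 15]. For large $p$ it shows that $N$ overstates the cost of reaching the $p$-spin optimum by an exponential factor.

The results have several limits. The guaranteed number of runs remains at least exponential in the examples, and we do not claim that multistart is the fastest exact algorithm for them. The optimality of (4) concerns the whole class of elementary landscapes, and we prove no matching upper bound for the $p$-spin model. The separation from steepest ascent uses a purpose-built graph. Whether steepest ascent has exponentially large basins in the Sherrington–Kirkpatrick model is not settled here.

Finally, Section 6 concerns PA only. Its total variation bound gives no relative control of very rare outcomes, and it does not cover starting points built by a constructive heuristic. Within these limits, evaluations spent on screening random starting points have asymptotically no effect on the optimum that is returned.
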